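# Black-Box Dataflow Recurrences on Private Caches: Nearly Tight Worst-Case Bounds on the Price of Any Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel dynamic programs are commonly judged by work, span and serial cache complexity. For fork-join programs, these measures bound the cost of running on private caches. We show that for general dataflow recurrences they guarantee very little, whichever algorithm is used.

For a parameter $R$, a cache size $M$ at least a large constant times $R\log n$, and $n\ge RM$, we construct a recurrence of work $T_1=\Theta(n)$ and span $O(R\log n)$ that one processor evaluates entirely in cache. Let its update function be a random black box on words of at least logarithmic length. With high probability, any algorithm that solves it in $T\le0.99\,T_1$ steps, on $p$ processors with $O(M)$-word caches, reads $Q$ words from shared memory, where
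$$Q+pT/R\ \ge\ T_1/\log^{O(1)}R .$$
The algorithm may recompute and encode values freely. Two simple schedules show that both terms are needed. Consequently, if a transfer takes $s$ steps and the work and caches are large enough, the worst-case speedup at span $T_\infty$ is $1+p/\min(s,T_\infty)$ up to polylogarithmic factors.

## I. Introduction

| Computation | Executed by | Communication ($B=1$) |
|---|---|---|
| Race-free fork-join [1] | work stealing | $Q_1+O(pT_\infty M)$ |
| Structured single-touch futures [14] | work stealing | $Q_1+O(pT_\infty^2M)$ |
| Some general DAGs [1] | work stealing | $\Omega(T_1)$ |
| Every recurrence (Theorem 1a) | a schedule with $T_1$ evaluations | $\le 3T_1$ |
| Every recurrence (Theorem 1b) | a schedule with $\le T_1T_\infty$ evaluations | $\le T_\infty(Q_1+2pM)$ |
| Our recurrence, with $Q_1=0$ (Theorem 8) | **any black-box algorithm** with $O(M)$-word caches and $T\le(1-\varepsilon)T_1$ | $\ge T_1/\log^{O(1)}R-pT/R$ |

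*Fig. 1. Our results and earlier bounds. $T_1$ is work, $T_\infty$ span, $Q_1$ serial cache complexity, $M$ cache size, $B$ line size, $p$ the number of processors and $T$ the number of steps.*

A dynamic program fills a table in an order constrained by a recurrence. Research on parallelizing such programs has collected a list of quantities to optimize. Galil and Park [12] sought optimal work with sublinear span. Cache-oblivious algorithms added serial cache complexity. The Nested Dataflow model [9] relaxes fork-join synchronization to data dependencies, so that the span shrinks while the cache-friendly serial order is kept. Tang [19] applies this model to the 1D and GAP recurrences, and asks for optimal work, space and serial cache complexity together with sublinear span.

The reason given in [19] for studying only the serial cache complexity is the formula
$$Q_p=Q_1+O(pT_\infty M/B)\tag{1}$$
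for the total number of misses on $p$ private caches. Acar, Blelloch and Blumofe [1] proved (1) for work stealing on race-free fork-join programs. They also showed that work stealing can lose locality on other DAGs. That leaves room for a better scheduler, for recomputation, or for a different algorithm computing the same answer.

**Problems:** We consider recurrences
$$D[v]=f\big(v,D[u],D[u']\big),\tag{2}$$
where $u,u'$ are the predecessors of $v$ in a DAG. Suppose that the span is small and the serial cache behavior is perfect.

- **P1.** Must some parallel algorithm obtain a speedup with anything like the communication in (1)?
- **P2.** What speedup can be guaranteed when transfers take time?

**Our Results (Fig. 1):** Our lower bounds treat $f$ as a black box on words of at least logarithmic length. They allow each parallel cache to exceed the serial cache by any constant factor.

1. The answer to P1 is no.
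   - On the recurrence we construct, saving any fixed fraction of the serial time has a high price. Up to polylogarithmic factors, either $T_1$ words are communicated or the processor-time product reaches $T_1T_\infty$ (Theorem 8). The construction needs caches of size at least about the span.
   - For constant $p$, the span and cache size can both be $O(\log T_1)$, with $Q_1=0$, while a 1% saving requires $\Omega(T_1)$ communication (Corollary 9).
2. The answer to P2 is $1+p/\min(s,T_\infty)$ up to polylogarithmic factors, where $s$ is the time of a transfer. This holds when the work and caches are large enough (Corollary 10).
3. Dataflow can be exponentially better than fork-join under the usual measures. Some recurrence has span $O(\log^2T_1)$ and $Q_1=0$ for $M=\Theta(\log^2T_1)$, yet every work-efficient race-free fork-join program for it has nearly linear span or nearly linearly many serial misses (Corollary 11).

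These are worst-case results about a purpose-built recurrence. We do not claim that (1) fails for the particular algorithms of [19].

## II. Theoretical Models

**Parallel Model:** A *recurrence* is a DAG with in-degree at most two and a single sink. Its values are given by (2), with zero in place of a missing argument. Each value is one word, and the goal is the value of the sink. The work $T_1$ is the number of vertices. The span $T_\infty$ is the number of vertices on a longest path. Logarithms are to base two.

**Memory Model:** There are $p$ processors with initially empty private caches, and an unbounded shared memory. A *schedule* runs in synchronous steps. In one step a processor may

1. load values that were stored in earlier steps;
2. evaluate at most one vertex whose predecessors are in its cache;
3. store and discard cached values.

A vertex may be evaluated many times. Discarding is free, so the space of a dead temporary can be reused without adding a dependency. This is the red–blue pebble game [15] with several processors [5], except that transfers take no time. We write $T$ for the number of steps and $Q$ for the number of loads. "Time $t$" means the end of step $t$.

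With *delay $s$*, a positive integer, every load or store instead occupies its processor for $s$ steps. An execution of $T$ steps with delay $s$ is also an ordinary execution, and it has $Q\le pT/s$.

Let $Q_1$ be the least number of transfers of a one-processor schedule with cache size $M\ge3$ that evaluates each vertex once. The *speedup* of an execution with delay $s$ is $(T_1+sQ_1)/T$.

**The Black-Box Model:** Words have $\lambda$ bits, and $f$ is available only as an oracle. An *algorithm* knows the DAG. Each processor has a bounded private state, which we call its cache, with fixed initial contents. It also knows its index, the step number and any shared random coins.

In one step a processor may read any number of shared words, call $f$ at most once, and write any number of words. Reads see the writes of earlier steps. All other computation is free, and words may encode anything. Here $T$ is the step in which the answer is announced and $Q$ is the number of words read. With lines of $B$ words, a lower bound on $Q$ gives a lower bound of $Q/B$ on misses.

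## III. The Price of Speedup on Private Caches

**Organization:** We begin with two schedules that work for every recurrence (Theorem 1). We then build the hard recurrence (Lemma 2) and prove the lower bound for schedules (Theorem 6). A simulation (Lemma 7) extends it to all algorithms, giving the main Theorem 8.

### A. Two General Schedules

The first schedule is Brent's [6] and communicates every value. The second recomputes values instead.

**Theorem 1.** *For every recurrence, every $p$ and every delay $s$, there are schedules with caches of size $M$ that use*

*(a) $T_1$ evaluations, at most $3T_1$ transfers and $O(s(T_1/p+T_\infty))$ steps;*

*(b) at most $T_1T_\infty$ evaluations, at most $T_\infty(Q_1+2pM)$ transfers and $O\big(T_\infty((T_1+sQ_1)/p+sM)\big)$ steps.*

*Proof.* The *level* of a vertex is the number of vertices on a longest path ending there. For (a), process the levels in order and divide each evenly among the processors. Every vertex needs at most two loads and one store.

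For (b), cut the serial schedule into $p$ segments of at most $(T_1+sQ_1)/p+s$ steps each. In round $\ell=1,\dots,T_\infty$, processor $j$ does the following.

1. It loads the values of level below $\ell$ that the serial cache holds at the start of segment $j$.
2. It replays the segment. It performs the evaluations of level at most $\ell$, the loads of level below $\ell$, the stores of level-$\ell$ values that it holds, and the discards.
3. It stores the level-$\ell$ values that it still holds and empties its cache.

During the replay its cache is a subset of the serial cache and contains every member of level below $\ell$. Hence the evaluations are legal.

Consider a value that the serial schedule loads at some point or holds at a segment boundary. It is evaluated only once. In the segment that evaluates it, it must therefore be stored before its first discard, or survive to the end. So it is stored in the round given by its level, and all later loads of it are legal. Summing over the rounds gives the bounds. ∎

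### B. The Hard Recurrence

We use linear-size superconcentrators [18]. There is an absolute integer constant $c_0$ such that, for every $m\ge2$, some DAG has the following properties.

- It has at most $c_0m$ vertices, in-degree at most two and depth $O(\log m)$.
- It has $m$ sources called inputs and $m$ other vertices called outputs.
- Any $j$ inputs and any $j$ outputs are joined by $j$ vertex-disjoint paths.

The graphs of [18] have bounded degree, and small trees reduce their in-degree to two.

Fix $\varepsilon\in(0,1)$ and an integer $\alpha\ge1$. From now on, hidden constants may depend on these two numbers. Put $K=\lceil6/\varepsilon\rceil$ and $\delta=1/K$. Let $c\ge(c_0+3)K$ be a constant fixed in Lemma 2. Call $(R,M,n)$ *admissible* if
$$R\ge4\text{ is a power of two},\qquad M\ge2cR\log n,\qquad n\ge RM .$$

Given such a triple, define the following parameters.

- $k=1+\log R$.
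- $m$ is the largest multiple of $kR$ not exceeding $M/c$.
- $\kappa=m/(kR)$ and $w=(c_0+3)Km$.
- $N$ is the least power of two with $NRw\ge n$.

Since $k\le\log n$, we have $m\ge M/(2c)\ge R\log n$. Since $w\le M$, we have $NRw<2n$.

The recurrence $G(R,M,n)$ has $N$ *blocks*, built from three kinds of component.

**Generators.** Each block has its own generator, with layers $1,\dots,R$. A layer has $m$ disjoint paths, called *wires*, of $w/m$ vertices each. Their last vertices are the inputs of a superconcentrator, whose outputs are the outputs of the layer. The first vertex of wire $j$ has output $j$ of the previous layer as its only predecessor. In layer 1 it is a source.

**Probes.** An interval $[a,b]\subseteq[0,R]$ is *dyadic* if its length $h=b-a$ is one of $1,2,4,\dots,R$ and divides $a$. The lengths of all dyadic intervals sum to $kR$. We can therefore partition the $m$ output positions so that each dyadic interval of length $h$ owns $h\kappa$ of them.

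Block $i$ has one probe for each dyadic interval. A probe of length $h$ has stages $1,\dots,h$. With $d=R/h$, stage $x$ covers layers $(x-1)d+1,\dots,xd$ of the block's generator.

For each owned output in these layers, the stage has a vertex called a *reader*. Thus a stage has $m/k$ readers. The predecessors of a reader are its output and the *trigger* of the stage. A balanced binary tree combines the readers in layer order, and its root is the trigger of the next stage. The last root is the *result* of the probe.

The trigger of stage 1 of the probe $[a,b]$ is the vertex $z(i-1,a)$ defined next. It is omitted if $i=1$ or $a=0$.

**Prefix networks.** For $1\le y\le R$, a balanced binary tree with root $e(i,y)$ combines the results of all probes of block $i$ with right endpoint $y$. If $y>1$, it also includes $e(i,y-1)$.

For each $y$, build a complete binary tree on $e(1,y),\dots,e(N,y)$. Let $2^\nu$ be the largest power of two dividing $i$. The predecessors of $z(i,y)$ are the tree node covering blocks $i-2^\nu+1,\dots,i$ and, if $i>2^\nu$, the vertex $z(i-2^\nu,y)$. Then $z(i,y)$ depends on all of $e(1,y),\dots,e(i,y)$, through a network of depth $O(\log 2N)$.

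The sink is $z(N,R)$. Delete all vertices that do not reach it. This keeps every wire, every input–output path of a superconcentrator, every probe and every $e(i,y)$.

**Lemma 2.** *For a suitable $c=c(\varepsilon)$, the recurrence satisfies*
$$n\le NRw\le T_1\le(1+\delta)NRw\le3n,\qquad T_\infty=O(R\log n),\qquad Q_1=0 .$$

*Proof.* There are $NRw$ wire vertices. The superconcentrators have at most $c_0NRm$ vertices, the probes at most $2NRm$, and the prefix networks at most $NRm$. These three bounds add up to $\delta NRw$.

The generators have depth $O(R\log n)$. A probe $[a,b]$ adds depth $O((b-a)\log n)$ beyond its generator and first trigger. The trees leading from the results to $e(i,b)$ and $z(i,b)$ add $O(\log n)$. By induction on $y$, the vertices $e(i,y)$ and $z(i,y)$ have depth $O((R+y)\log n)$, uniformly in $i$.

The serial schedule goes block by block and layer by layer. After each layer it evaluates that layer's readers and every probe-tree node that becomes ready. After block $i$ it evaluates the vertices $e(i,y)$, the newly ready prefix-tree nodes and the vertices $z(i,y)$.

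It keeps two layers and $O(\log m)$ values for each of the $2R-1$ current probes. For each $y$ it also keeps $O(\log 2N)$ prefix values: the roots of the maximal completed subtrees, and the values $z(i',y)$ where $i'$ is the last completed block number with some low-order bits cleared. The total is $O(m+R\log n)=O(m)$, with a constant independent of $c$. Take $c$ to be at least this constant. ∎

The design gives a parallel schedule two options. It can run the probes of a block at widely separated times, and then it must fetch or regenerate their data each time. Or it can run many neighboring probes within one short period. Then a long probe must outrun its generator, and we show that this also requires communication.

### C. A Lower Bound for Schedules

Fix a schedule for $G(R,M,n)$ with caches of size $\alpha M$. Postpone every load until its first use, and drop unused loads. Each processor then makes at most two loads per step.

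We start with the standard pebbling argument for stacked superconcentrators [16], [17]. Let $S$ and $U$ be sets of vertices of one generator. Call $(S,U)$ *closed* if every predecessor of a vertex of $U$ is in $S\cup U$. This holds when $U$ is what a processor evaluates in a time interval, and $S$ contains what it holds at the start or loads during the interval.

Write $S_\ell$ for the part of $S$ in layer $\ell$. Call that layer *rich for $S$* if $|S_\ell|\ge\delta m$.

**Lemma 3.** *Let $(S,U)$ be closed, and suppose that $S\cup U$ contains more than $|S_\ell|$ outputs of layer $\ell$.*

*(a) At least $m-|S_\ell|$ wires of layer $\ell$ lie entirely in $U$.*

*(b) Let $r\le\ell$ be the last rich layer up to $\ell$, or $r=0$ if there is none. Then $|U|\ge(\ell-r)(1-\delta)w$.*

*Proof.* If (a) fails, choose $|S_\ell|+1$ wires not contained in $U$. Join them by disjoint paths to equally many outputs in $S\cup U$. One of these paths, including its wire, avoids $S$. Its last vertex is in $U$, so by closure the whole path is in $U$. This is a contradiction.

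If layer $\ell$ is not rich, (a) puts more than $(1-\delta)m$ of its wires in $U$. If $\ell>1$, their predecessors are more than $\delta m$ outputs of layer $\ell-1$, all in $S\cup U$. So the argument repeats down to layer $r+1$, which gives (b). ∎

Let $\theta=\delta Rw$. For each integer $j$, *slot* $j$ is the time interval $((j-1)\theta,j\theta]$. Caches are empty and idle up to time 0. The *cost of a slot for block $i$* is the sum, over all processors, of

- the number of values of generator $i$ held at the start of the slot;
- the number of loads of such values in the slot;
- $1/R$ times the number of evaluations of such values in the slot.

At most $T/\theta$ slots start at a positive time, and $M=O(w)$. Summing over all blocks and slots therefore gives
$$\text{total cost}\ \le\ p\alpha M\,T/\theta+Q+pT/R\ =\ O(Q+pT/R).\tag{3}$$

A probe *lies in* a run of consecutive slots if the first evaluation of each of its vertices occurs in that run. In the next two lemmas, cost means cost for the block of the probe.

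**Lemma 4.** *Every run in which a probe lies costs at least $m/(2k)$.*

*Proof.* Let $S$ consist of the generator's values that some processor holds at the start of the run or loads during it. Let $U$ consist of those evaluated during it. If $|S|\ge R\kappa/2=m/(2k)$, we are done.

Otherwise at least $R/2$ layers have $|S_\ell|<\kappa\le m/2$. The probe reads at least $\kappa$ outputs of every layer, and these are in $S\cup U$. Lemma 3(a) gives $|U|\ge Rw/4$. So the cost is at least $w/4\ge m/(2k)$. ∎

The next lemma is the core of the proof. Processors can wait ahead of a probe with saved generator states, and can use one state to produce others. The lemma shows that such reuse gains only a polylogarithmic factor.

**Lemma 5.** *There is $\Lambda=k^{O(1)}$, with $\Lambda\ge2k$, such that the following holds. If a probe of length $h$ lies in a run of $K-3$ slots, then the run costs at least $hm/\Lambda$.*

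*Proof.* For $h<2K^2$ use Lemma 4. Assume $h\ge2K^2$, and put $d=R/h$. Let $\tau_0$ be the start of the run, and let $\tau_x$ be the time when the root of stage $x$ is first evaluated. The readers of stage $x$ are first evaluated in $(\tau_{x-1},\tau_x]$.

*Step 1: many stages outrun the generator.* Put $u=(1-\delta)dw$ and
$$\phi(x)=(1-\delta)x-(\tau_x-\tau_0)/u .$$
The run has length $(1-3\delta)Rw\le(1-2\delta)hu$. Hence $\phi(h)\ge\delta h$. Also $\phi(0)=0$ and $\phi(x)\le\phi(x-1)+1$.

It follows that at least $\delta h$ stages $x$ satisfy $\phi(x)>\phi(a)$ for all $0\le a<x$. Call such a stage a *record* if also $x\ge K$. There are at least $\delta h-K\ge\delta h/2$ records. For a record $x$,
$$\tau_x-\tau_a<(1-\delta)(x-a)u\qquad(0\le a<x).\tag{4}$$

*Step 2: serving a record needs data that is already ahead.* Let $x$ be a record and $0\le a\le x-K$. Suppose that one processor evaluates $j$ distinct readers of stage $x$ during a subinterval of $(\tau_a,\tau_x]$. Let $S$ contain all generator values that it holds at the start of this subinterval or loads during it. We claim:

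> $(\star)$ Either $S$ has at least $j$ vertices in the layers of stage $x$, or $S$ has a rich layer in a stage $x'$ with $a+\delta(x-a)-1<x'\le x$.

If the first alternative fails, the processor uses more than $|S_\ell|$ outputs of some layer $\ell$ of stage $x$. It makes at most $\tau_x-\tau_a$ evaluations in the subinterval. Lemma 3(b) and (4) give $\ell-r<(1-\delta)(x-a)d$. Since $\ell>(x-1)d$,
$$r>\big(a+\delta(x-a)-1\big)d\ge0 .$$
So $r$ is a rich layer, and $x'=\lceil r/d\rceil$ proves $(\star)$.

Credit each reader of a record to one processor that evaluates it first.

*Step 3: a period with few loads earns little credit.* Consider one processor and a period $(\pi,\pi']$ of the run in which it makes at most $m$ loads of generator values. Let $j_x$ be the number of readers of stage $x$ credited to it in this period. We show that
$$\sum_xj_x\le k^{O(1)}m.\tag{5}$$

For $0\le a<h$, let $S^a$ consist of the generator values that the processor loads in the period or holds at time $\max(\tau_a,\pi)$. Then $|S^a|\le\alpha M+m=O(m)$, so $S^a$ has $O(1)$ rich layers. For every record $x\ge a+K$, property $(\star)$ holds with $S=S^a$ and $j=j_x$.

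The *weight* of an interval of stages $I=(a_0,a_1]$ is $\sum_{x\in I}j_x$. Its *rank* is the maximum, over $a_0\le a<a_1$, of the number of layers in the stages of $I$ that are rich for $S^a$. Ranks are $O(1)$ and do not increase on passing to a subinterval. Let $F(L,\rho)$ be the largest weight of an interval of length at most $L$ and rank at most $\rho$. Set it to zero if $L<1$ or $\rho<0$.

Let $I$ have rank at most $\rho$. If $|I|<6K$, its weight is $O(m)$. Otherwise put $g=\lfloor|I|/(6K)\rfloor$ and cut $I$ into at most $12K$ consecutive pieces of length at most $g$.

Let $(b,b']$ be the first piece for which some $a\in[b,b')$ has the following property: $S^a$ has no rich layer in the stages $(b',a_1]$. The last piece qualifies, so such a piece exists. Fix this $a$, and divide $I$ into three parts.

1. *The pieces before $(b,b']$.* Every set used to define the rank of such a piece has a rich layer inside $I$ and beyond the piece. So each of these pieces has rank at most $\rho-1$.
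2. *The stages $x\ge a+K(g+1)$.* For a record among them, the second alternative of $(\star)$ would give a rich layer in a stage $x'$ with $b'\le a+g<x'\le a_1$. The choice of $a$ excludes this. So their total weight is at most $|S^a|=O(m)$.
3. *The remaining stages.* They form an interval of length at most $g+K(g+1)\le3Kg\le|I|/2$.

Therefore
$$F(L,\rho)\le F(L/2,\rho)+12K\,F(h,\rho-1)+O(m).$$
Since $h<2^k$, unrolling the first term gives
$$F(h,\rho)\le k\big(12K\,F(h,\rho-1)+O(m)\big).$$
The rank of $(0,h]$ is $O(1)$, so (5) follows.

*Step 4: summing over processors.* Let $A_P$ be the number of generator values that processor $P$ holds at time $\tau_0$, plus its loads of generator values in the run.

If $A_P<\delta m$, these values have no rich layer. Applying $(\star)$ with $a=0$ bounds the credit of $P$ by $A_P$.

Otherwise, cut the run into at most $1+2A_P/m\le(K+2)A_P/m$ periods, each with at most $m$ such loads by $P$. By (5), the credit of $P$ is at most $k^{O(1)}A_P$.

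The total credit is at least $(\delta h/2)(m/k)$. The run costs at least $\sum_PA_P$, which is therefore at least $hm/k^{O(1)}$. ∎

**Theorem 6.** *Every schedule for $G(R,M,n)$ with caches of size $\alpha M$ and $T\le(1-\varepsilon)T_1$ satisfies $Q+pT/R\ge T_1/\log^{O(1)}R$.*

*Proof.* Let $\sigma(i,y)$ be the first slot by whose end all of $e(1,y),\dots,e(i,y)$ have been evaluated. Put $\sigma(0,y)=0$. The function $\sigma$ is nondecreasing in both arguments. For $a\ge1$, the probe $[a,b]$ of block $i$ lies in the slots
$$\sigma(i-1,a),\ \dots,\ \sigma(i,b).\tag{6}$$

By Lemma 2 and $\varepsilon K\ge6$,
$$\sigma(N,y)\le T/\theta+1\le(1-\varepsilon)(K+1)N+1\le(K-4)N .$$
Call $(i,y)$ *quick* if $\sigma(i,y)-\sigma(i-1,y)\le K-4$. For fixed $y$, these differences sum to $\sigma(N,y)$. So at most $(K-4)N/(K-3)$ blocks are not quick, and at least $N/K$ are quick. There are thus at least $N(R-1)/K$ quick pairs with $y<R$.

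Group these pairs by $i$ and by $j=\sigma(i,y)$. Consider a group of $g$ pairs, whose least and greatest second coordinates are $y_1$ and $y_2$. Charge it the cost, for block $i$, of the slots
$$j-K+4,\ \dots,\ \sigma(i,y_2+1).$$

This charge is at least $gm/(8\Lambda)$. If $g=1$, the probe $[y_1,y_1+1]$ lies in these slots by (6), and Lemma 4 applies. If $g\ge2$, then $[y_1,y_2]$ contains a dyadic interval of length at least $(g-1)/4\ge g/8$. By (6) and the quickness of $(i,y_1)$, its probe lies in the $K-3$ slots $j-K+4,\dots,j$. Then Lemma 5 applies.

For fixed $i$, the ranges $[j-K+4,j]$ cover each slot at most $K-3$ times. The ranges $(j,\sigma(i,y_2+1)]$ are pairwise disjoint, by monotonicity of $\sigma$. So each slot is charged at most $K$ times for each block. The total cost is therefore at least
$$\frac{N(R-1)m}{8K^2\Lambda}=\Omega(T_1/\Lambda).$$
Compare this with (3). Since $\log R\ge2$, constant factors can be absorbed into the exponent. ∎

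### D. A Lower Bound for All Black-Box Algorithms

We turn an algorithm into a schedule by the prediction method of [10], which was adapted to red–blue pebbling in [4]. We need a version that preserves the timing of every processor, so we give the proof.

**Lemma 7.** *Let $T_1\ge11$ and $\lambda\ge6\log(pT_1)$, and let $f$ be uniformly random. For any algorithm with caches of $M'$ words, the following holds with probability at least $1-1/T_1$. If it announces the correct answer in step $T\le T_1$ after $Q$ reads, then there is a $p$-processor schedule with at most $T$ steps, caches of size $5M'$ and at most $12Q$ loads.*

*Proof.* Fix the coins and consider only the first $T_1$ steps. Write $q_v=(v,D[u],D[u'])$ for the correct call at $v$.

We use one elementary fact. A fixed oracle procedure outputs $j$ distinct points that it has not queried, together with their correct $f$-values, with probability at most $2^{-j\lambda}$.

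*Order of calls.* Suppose that $q_v$ is called although, for some predecessor $u$, nobody has called $q_u$ in an earlier step. Give a predictor the processor, the step and the argument position. It simulates the algorithm up to this step and reads $D[u]$ from the call. It then finds $q_u$ by evaluating the proper ancestors of $u$, and never queries $q_u$.

A correct answer announced without the sink's call gives a predictor in the same way. So, except with probability $(2pT_1+1)2^{-\lambda}$, correct calls respect the DAG and a correct answer requires the sink's call.

*Imports.* A processor *imports* $u$ in an interval of steps if, within the interval, it calls $q_v$ for a successor $v$ of $u$ before any call of its own to $q_u$. Let $r$ be the number of words it reads in the interval, plus $M'$ unless the interval begins with step 1. We show that, with high probability, it never imports more than $2r$ vertices.

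Suppose that it imports at least $2r+1$ vertices, and select exactly that many. Give a predictor the following hint:

- the processor and the interval;
- the $r$ words describing its starting state and its reads;
- for each selected $u$, the step and argument position of its first import;
- for each selected $u$, the step of the processor's first call to $q_u$ in the interval, if there is one.

The predictor simulates this processor alone. It learns each selected $D[u]$ before $q_u$ is called. It can therefore answer that call, and any repetition of it, without the oracle. Afterwards it evaluates the DAG in topological order, using the learned values at the selected vertices. This identifies all $2r+1$ points $q_u$ without querying them.

A union bound over hints bounds the probability of this event by
$$pT_1^2\sum_{r\ge0}2^{r\lambda}(4T_1^2)^{2r+1}2^{-(2r+1)\lambda}\le8pT_1^4\,2^{-\lambda}.$$
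The two failure probabilities sum to at most $11/T_1^2\le1/T_1$. Assume that neither failure occurs.

*The schedule.* Suppose that processor $P$ reads $Q_P$ words. Greedily cut its steps into maximal periods with at most $M'$ reads. A step with more reads forms a period by itself. There are at most $1+2Q_P/M'$ periods, and every subinterval of a period has at most $4M'$ imports.

In the schedule, $P$ evaluates and stores $v$ whenever it calls $q_v$. It loads each import of a period at its first use, which is legal by the order of calls. After each step it keeps only those values that the rest of the period imports.

A needed predecessor is then either loaded in the current step, or has been kept since its last use or evaluation. At most $4M'+1\le5M'$ values are held at once. If $Q_P\le M'$, there is one period, with at most $2Q_P$ loads. Otherwise there are at most $4M'\cdot3Q_P/M'=12Q_P$ loads. ∎

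**Theorem 8 (Main).** *For every $\varepsilon\in(0,1)$ and integer $\alpha\ge1$ there is a constant $\gamma$ with the following property. For every admissible $(R,M,n)$, the recurrence $G(R,M,n)$ has*
$$n\le T_1\le3n,\qquad T_\infty\le\gamma R\log n,\qquad Q_1=0 .$$
*Take any $p$, any word length $\lambda\ge6\log(pT_1)$ and any $p$-processor algorithm with caches of $\alpha M$ words. With probability at least $1-1/T_1$ over a uniformly random $f$ and the coins, if the algorithm answers correctly in $T\le(1-\varepsilon)T_1$ steps, then*
$$Q+\frac{pT}{R}\ \ge\ \frac{T_1}{(\log R)^\gamma}.$$

*Proof.* The first statement is Lemma 2. For the second, apply Lemma 7 and then Theorem 6 with $5\alpha$ in place of $\alpha$. The construction does not depend on $\alpha$. ∎

The corollaries below keep these assumptions on words and caches. They concern algorithms that are correct for every $f$, with costs taken in the worst case over $f$.

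**Corollary 9.** *For every $p\ge2$ there is $R=p\log^{O(1)}(2p)$ such that, for all admissible $(R,M,n)$, solving $G(R,M,n)$ in $(1-\varepsilon)T_1$ steps on $p$ processors requires $T_1/\log^{O(1)}(2p)$ reads.*

*Proof.* Take the least power of two $R\ge4$ with $R\ge2p(\log R)^\gamma$. Then $pT/R$ is at most half of the bound in Theorem 8. ∎

For constant $p$ and $M=\Theta(\log n)$, this is $\Omega(n)$ reads. Formula (1) would give $O(\log^2n)$.

**Corollary 10.** *Suppose that*
$$\Delta\ge C\log n,\qquad M\ge C\min(s,\Delta)\log n,\qquad n\ge4p(\Delta+sM)$$
*for a large enough constant $C$. With delay $s$, every recurrence of span at most $\Delta$ and work at least $n$ has a schedule with speedup*
$$\Omega\big(1+p/\min(s,\Delta)\big).$$
*For some such recurrence, with $T_1\le3n$ and $Q_1=0$, no algorithm has speedup greater than*
$$\max\Big\{\frac1{1-\varepsilon},\ \frac{p\,\log^{O(1)}n}{\min(s,\Delta)}\Big\}.$$

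*Proof.* The serial schedule and the two schedules of Theorem 1 have speedups $1$, $\Omega(p/s)$ and $\Omega(p/\Delta)$, respectively.

For the second part, let $R$ be the largest power of two not exceeding $\min\{4s,\Delta/(\gamma\log n)\}$. Then $(R,M,n)$ is admissible and the span is at most $\Delta$. We have $Q\le pT/s$, so Theorem 8 gives
$$T>(1-\varepsilon)T_1\qquad\text{or}\qquad pT\,(1/s+1/R)\ge T_1/(\log R)^\gamma .$$
Finally, $1/s+1/R=O(\log n/\min(s,\Delta))$. ∎

The last corollary uses the guarantee of [1], with unit-time instructions, LRU caches and $B=1$. A race-free fork-join program with work $T_1'$, span $T_\infty'$ and $Q_1'$ serial misses runs under work stealing in expected $O(T_1'/p+T_\infty')$ steps. It incurs $Q_1'+O(pT_\infty'M)$ misses in expectation.

**Corollary 11.** *For large $n$, a suitable $M=\Theta(\log^2n)$ and $\lambda\ge7\log n$, there is a recurrence with $T_1=\Theta(n)$, $T_\infty=O(\log^2n)$ and $Q_1=0$ that has the following property. Every race-free fork-join program solving it with work $O(n)$ has*
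$$T_\infty'\ge n/\log^{O(1)}n\qquad\text{or}\qquad Q_1'\ge n/(\log\log n)^{O(1)} .$$

*Proof.* Take $\varepsilon=1/2$ and $R=\Theta(\log n)$. Choose $\alpha$ large enough to hold cache tags and registers. We may assume $T_\infty'\le n/\log n$.

Run the program by work stealing on a sufficiently large constant number of processors. By Markov's inequality, with probability at least $1/2$ it finishes within $T_1/2$ steps and reads $O(Q_1'+T_\infty'M)$ words. Here $pT/R=O(n/\log n)$. Theorem 8 therefore gives $Q_1'+T_\infty'M\ge n/(\log\log n)^{O(1)}$. ∎

**Discussions:** Evaluating our DAG directly is ideal by the usual measures. It makes no serial transfers, and the first part of the proof of Lemma 7 shows that its work and span are optimal in the black-box model. Yet a machine whose transfer delay exceeds $p$ by a suitable polylogarithmic factor cannot run it even 1% faster on $p$ processors than on one, once the span is that large too.

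Neither term in Theorem 8 can be dropped. For large enough work, Theorem 1(a) has $pT=O(T_1)$ when transfers are free, and it communicates $O(T_1)$ words. Theorem 1(b) communicates only $O(pT_\infty M)$ words, with $pT=O(T_1R\log n)$.

## IV. Conclusion and Related Works

**Concluding Remarks:** A dataflow recurrence with enough work can be parallelized by communicating all its values, or by recomputing them once per level. In the parameter range of Corollary 10, no black-box method improves on these two in the worst case by more than a polylogarithmic factor. A useful private-cache bound for a dataflow algorithm must therefore rely on more than its work, span, serial space and serial cache complexity.

**Open Problem:** Can the polylogarithmic loss in Corollary 9 be removed when $p$ grows? It is also open whether a comparable bound holds when every update is a $(\min,+)$ expression, so that the closure method of [12] is available.

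**Related Works:** The closest earlier results concern particular schedulers. Acar, Blelloch and Blumofe [1] give DAGs on which work stealing turns constantly many serial misses into linearly many. Herlihy and Liu [14] bound the overhead of work stealing for structured futures. Dinh, Simhadri and Tang [9] analyze space-bounded schedulers for Nested Dataflow programs, using measures finer than work and span. For a shared cache, Blelloch and Gibbons [2] show that about $pT_\infty$ extra lines preserve the serial miss count on any DAG. Blelloch and Gu [3] match several Nested Dataflow span bounds by fork-join algorithms. Corollary 11 shows that no such conversion exists in general.

Böhnlein, Papp and Yzelman [5] study the multiprocessor pebble game. They note that a cost-optimal pebbling can use no transfers on one processor and linearly many on two. Our bound holds at logarithmic span, for every fixed saving in time, and against all black-box algorithms. Chung, Ho and Sun [7] use a random oracle to obtain a function that is hard for massively parallel computation. Their function is a long chain of calls, so its span is large.

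Several ingredients of the proof have earlier sources. Lemma 3 follows [16], [17], and Lemma 7 follows [4], [10]. Placing dependencies at every scale is familiar from depth-robust graphs [11]. The recursion in Lemma 5 resembles the analysis of checkpointing in [13]. Cole and Ramachandran [8] give positive cache bounds for series-parallel computations under general schedulers.
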